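# From Myopia to Minimax: Trading Planning Horizon for Curvature in MDP Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage objective $U_\rho$ of Gu, Mitra and Javidi is maximized by planning for the long-run average of the count-based reward $(\mu/\widehat d)^\rho$. Such rewards are usually given to a planner with a discount factor $\gamma$, and that planner does not perform gradient ascent on $U_\rho$. We ask what it covers, and whether a larger exponent $\rho$ can make up for a shorter horizon.

In a deterministic Markov decision process (MDP) of diameter $D$, we prove that the empirical occupancy converges to a unique limit for every $\gamma$ and $\rho$. The rate is $1/t$ if the agent replans at each step. The limit loses a factor of at most $\gamma^{-(D+1)/\rho}$ in coverage, and this exponent is essentially sharp. Every fixed discount therefore gives minimax coverage as $\rho\to\infty$.

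With stochastic transitions the trade fails: the worst-case loss is $\gamma^{-D}$ up to a factor $(D+1)/\gamma$, however large $\rho$ is. Replacing the expectation in the Bellman equation by a geometric mean restores both convergence and the trade in every communicating MDP. No other power mean restores the trade.

## I. Introduction

Reward-free exploration can be posed as the maximization of a concave function of state–action frequencies. Gu, Mitra and Javidi [1] study a family $U_\rho$ of such functions, which runs from relative entropy at $\rho=1$ to worst-case coverage as $\rho\to\infty$. They attribute the success of their algorithm to two ingredients. The exponent $\rho$ singles out poorly covered pairs, and planning for cumulative reward keeps the agent from pursuing them myopically. We ask whether the first ingredient can replace the second.

Existing guarantees match the planner to the objective. Long-run frequencies are optimized by average-reward planning, at rate $\widetilde O(t^{-1/3})$ in [1]–[3] and, for Lipschitz objectives, $\widetilde O(t^{-1/2})$ in [4]. Discounted and finite-horizon planners are used for the corresponding occupancies from a fixed start [5], [6]. Count-based exploration is often run without this match. Bonuses with $\rho=1/2$ [7], [9] or $\rho=1$ [8] are given to a planner whose horizon is far shorter than the run.

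We know of no earlier result that identifies the long-run occupancy of such a discounted agent. The closest concerns $\gamma=0$. With uniform weights on a graph, the agent is then a rotor-router walk, whose frequencies converge at rate $1/t$ to those of the random walk [10]. For a single choice of goal, Yang et al. [11] observe that $\log(1/\gamma)$ sets an exchange rate between rarity and distance.

This paper makes four contributions.

- We prove that discounted count-based exploration converges to a unique occupancy in every deterministic communicating MDP, for all $\gamma\in(0,1)$ and $\rho>0$. With a geometric-mean backup, the same holds in every communicating MDP. We need no reversibility, ergodicity of all policies, or forced exploration.
- We show that the limit exactly maximizes $U_\rho$ for weights distorted by at most $\gamma^{-(D+1)/\rho}$. We deduce nearly matching upper and lower bounds on its coverage loss.
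- We show that the standard backup loses at most $\gamma^{-D}$ in stochastic MDPs, and that one instance loses at least $\gamma^{-(D-1)}/(D+1)$ for all $\rho\ge1$ at once.
- We show that the geometric mean is the only power mean for which $\rho\to\infty$ recovers minimax coverage in all MDPs.

Several ideas come from elsewhere. Power-mean backups are Epstein–Zin recursions [12], and discounted expected utility is known to favor risky arrival times [13]. Averaging values in the log domain appears in [14], where its bias is treated as an error to remove. Our proof uses fluid limits [15] and a gap function of the kind used for fictitious play [16]–[18]. Those arguments rely on a zero-sum or monotone game. Here that role is played by an entropy inequality for flows (Lemma 8).

## II. Preliminaries

### A. Controlled Markov Chain Model

The state space $\mathcal S$ has $S$ elements, and each state has a finite nonempty set of actions. We write $e=(s,a)$ for a state–action pair, $s_e$ for its state, and $\mathcal E$ for the set of pairs. As in [1], the kernel $P(\cdot\mid e)$ is known. For $f\in\mathbb R^{\mathcal S}$, put

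$$P_ef=\sum_{s'}P(s'\mid e)f(s'),\qquad (Lf)_e=P_ef-f(s_e).$$

The *diameter* $D$ is the maximum, over states $s,s'$, of the least expected time to reach $s'$ from $s$ [19]. We assume that the MDP is communicating, that is, $D<\infty$. It is *deterministic* if each $P(\cdot\mid e)$ is a point mass.

### B. Induced Occupancy Measures

The stationary occupancy measures form the polytope

$$\mathcal D=\Big\{d\ge0:\ \sum_e d_e=1,\ L^\top d=0\Big\}.\tag{1}$$

Thus $\langle d,Lf\rangle=0$ for all $d\in\mathcal D$ and all $f$. The uniformly random policy gives a strictly positive element of $\mathcal D$.

### C. Exploration Objective

Fix weights $\mu_e>0$, normalized to sum to one. The objectives of [1] are $U_1(d)=\sum_e\mu_e\log d_e$ and, for $\rho>1$, $U_\rho(d)=\sum_e\mu_e^\rho d_e^{1-\rho}/(1-\rho)$. To compare different exponents, we use the equivalent *coverage costs*

$$C_1(d)=\prod_e\Big(\frac{\mu_e}{d_e}\Big)^{\mu_e},\qquad C_\rho(d)=\big((1-\rho)U_\rho(d)\big)^{\frac1{\rho-1}},\qquad C_\infty(d)=\max_e\frac{\mu_e}{d_e}.\tag{2}$$

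Let $C_\rho^\star=\min_{\mathcal D}C_\rho$. The cost $C_\rho$ is the $\mu$-weighted power mean of order $\rho-1$ of the ratios $\mu_e/d_e$, so it is nondecreasing in $\rho$. Its reciprocal is concave and homogeneous of degree one in $d$. The *loss* $C_\rho(d)/C_\rho^\star$ is therefore the factor by which the sampling budget must grow to make up for using $d$.

## III. A General Class of Discounted Planners

Fix $\rho>0$ and $\gamma\in(0,1)$, and let $\beta=\log(1/\gamma)$. A positive vector $x\in\mathbb R^{\mathcal E}$ of counts or frequencies defines the reward $r_e=(\mu_e/x_e)^\rho$. For $\alpha\in\mathbb R$, the planner finds a positive solution of

$$V(s)=\max_{e:\,s_e=s}Q_e,\qquad Q_e=r_e+\gamma M_eV,\tag{3}$$

where

$$M_eV=\begin{cases}(P_eV^\alpha)^{1/\alpha},&\alpha\ne0,\\ \exp(P_e\log V),&\alpha=0.\end{cases}$$

The choice $\alpha=1$ is the *standard backup*, and we call $\alpha=0$ the *geometric backup*. In a deterministic MDP all choices coincide, so results for $\alpha=0$ apply there to ordinary discounted planning.

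Write $h=\log V$, and define the *gaps*

$$\sigma_e=h(s_e)-\log Q_e\ge0.\tag{4}$$

A pair is *greedy* if its gap is zero.

**Lemma 1.** *Equation (3) has a unique positive solution, with the following properties.*

1. *$h(x)$ is nonincreasing in $x$, and $\|h(x)-h(x')\|_\infty\le\rho\|\log x-\log x'\|_\infty$.*
2. *Scaling $r$ scales $V$ by the same factor. Hence $\sigma(x)$ is unchanged when $x$ is scaled.*
3. *If $\alpha\ge0$, then $\max h-\min h\le\beta D$.*

*Proof.* The Bellman operator is continuous and monotone, and it maps the box $[\frac{\min r}{1-\gamma},\frac{\max r}{1-\gamma}]^{\mathcal S}$ into itself. Its iterates from the lowest corner increase to a solution.

Let $V,V'$ be positive solutions for rewards satisfying $r\le cr'$, and put $m=\max_sV(s)/V'(s)$. If $m>c$, then $Q_e<mQ'_e$ for every $e$. This gives $V<mV'$ everywhere, a contradiction. Hence $V\le cV'$, which proves uniqueness and items 1 and 2.

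For $\alpha\ge0$, the mean $M_eV$ is at least the geometric mean, so $h(s_e)\ge P_eh-\beta$. Thus $h(s_t)-\beta t$ is a supermartingale under any policy. Optional stopping under the fastest policy from $s$ to $s'$ gives $h(s)\ge h(s')-\beta D$. ∎

If the frequencies of a greedy agent converge to a positive limit, every pair must be greedy at that limit. We therefore call $d\in\mathcal D$ *balanced* if $d>0$ and $\sigma(d)=0$.

## IV. Analysis: From Myopia to Minimax Coverage

In this section $\alpha=0$. We study balanced occupancies here and prove in Section V that one exists and is reached. For a balanced $d$,

$$\Big(\frac{\mu_e}{d_e}\Big)^\rho=V(s_e)\big(1-\gamma\exp((Lh)_e)\big)\qquad\text{for all }e.\tag{5}$$

### A. Uniqueness

**Lemma 2.** *There is at most one balanced occupancy.*

*Proof.* Let $d,d'$ be balanced, with log-values $h,h'$, and put $f=(h-h')/\rho$. By (5), $d'_e=d_e\exp(f(s_e))\,\phi_e$, where

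$$\phi_e=\left(\frac{1-\gamma\exp((Lh)_e)}{1-\gamma\exp((Lh')_e)}\right)^{1/\rho}.$$

The signs of $\phi_e-1$ and $(Lf)_e$ are opposite. Using this and then the convexity of the exponential,

$$0=\langle d',Lf\rangle\le\sum_ed_e\exp(f(s_e))(Lf)_e\le\langle d,L\exp(f)\rangle=0.$$

Strict convexity forces $f(s')=f(s_e)$ whenever $P(s'\mid e)>0$. Since the MDP is communicating, $f$ is constant. Then $d'$ is proportional to $d$, so $d'=d$. ∎

We denote the balanced occupancy by $d^\circ$ and put $K=\gamma^{-(D+1)}$.

### B. Special case: finite $\rho$ (Discounting as reweighting)

**Lemma 3.** *Let $\rho\ge1$. There are weights $\widetilde\mu$ with $K^{-1/\rho}\mu\le\widetilde\mu\le\mu$ for which $d^\circ$ maximizes $U_\rho$ over $\mathcal D$. For the original weights,*

$$\log\frac{C_\rho(d^\circ)}{C_\rho^\star}\le\frac1\rho\min\Big\{\log K,\ \frac{(\log K)^2}{8}\Big\}.\tag{6}$$

*Proof.* Put $c_e=1-(Lh)_e/\beta$. By (5) and Lemma 1, $0<c_e\le D+1$. By (1), $\langle c,d\rangle=1$ for every $d\in\mathcal D$. Equation (5) becomes

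$$r_e=V(s_e)(1-\gamma^{c_e})=\beta c_e\int_0^1\exp\big(h(s_e)-u\beta c_e\big)\,du.$$

The exponent runs from $h(s_e)$ down to $P_eh-\beta$, so it lies in $[\min h-\beta,\max h]$. With $\lambda=\beta\gamma\min V$, we obtain

$$(\mu_e/d^\circ_e)^\rho=\lambda c_e\ell_e,\qquad 1\le\ell_e\le K.\tag{7}$$

For the weights $\widetilde\mu_e=\mu_e\ell_e^{-1/\rho}$, the gradient of $U_\rho$ at $d^\circ$ is $\lambda c$. Its inner product with $d$ is constant on $\mathcal D$, so $d^\circ$ is a maximizer by concavity.

Let $q$ be the probability vector $q_e=c_ed^\circ_e$, and put $\chi(u)=\log\mathbb E_q\ell^u$. Then $\chi(0)=0$. The derivatives $\chi'$ and $\chi''$ are the mean and variance of $\log\ell$ under a tilted law, so $0\le\chi'\le\log K$ and $\chi''\le(\log K)^2/4$. Consequently

$$\big(\chi(u)/u\big)'=u^{-2}\int_0^uw\chi''(w)\,dw\le(\log K)^2/8.$$

Take a positive $d\in\mathcal D$ and put $Y=d/d^\circ$, so that $\mathbb E_qY=1$. For $\rho>1$, (7) and Hölder's inequality give

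$$C_\rho(d)^{\rho-1}=\lambda\,\mathbb E_q[\ell Y^{1-\rho}]\ge\lambda\big(\mathbb E_q\ell^{1/\rho}\big)^\rho.$$

Hence

$$\log\frac{C_\rho(d^\circ)}{C_\rho(d)}\le\frac{\chi(1)-\rho\chi(1/\rho)}{\rho-1}.$$

The numerator is at most $\chi(1)-\chi(1/\rho)\le(1-1/\rho)\log K$. By the bound on $(\chi(u)/u)'$, it is also at most $(1-1/\rho)(\log K)^2/8$. This proves (6) for $\rho>1$.

For $\rho=1$ we have $\mu=\lambda q\ell$ and $\log\lambda=-\chi(1)$. Jensen's inequality gives $\mathbb E_\mu\log(Y/(\lambda\ell))\le0$. Therefore

$$\log\frac{C_1(d^\circ)}{C_1(d)}=\mathbb E_\mu\log Y\le\chi'(1)-\chi(1),$$

which satisfies both bounds. ∎

### C. Special case: $\rho\to\infty$ (Worst-case coverage)

**Lemma 4.** *For every $\rho>0$,*

$$C_\infty(d^\circ)\le\big((D+1)K\big)^{1/\rho}\,C_\infty^\star.\tag{8}$$

*Proof.* By (7), $C_\infty(d^\circ)\le(\lambda(D+1)K)^{1/\rho}$. For any positive $d\in\mathcal D$,

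$$C_\infty(d)=C_\infty(d)\langle c,d\rangle\ge\langle c,\mu\rangle\ge\lambda^{1/\rho}\sum_ed^\circ_ec_e^{1+1/\rho}\ge\lambda^{1/\rho}.$$

The last step is Jensen's inequality, since $\langle c,d^\circ\rangle=1$. ∎

### D. Special case: a corridor (Sharpness)

**Lemma 5.** *For each integer $D\ge1$, there is a deterministic MDP of diameter $D$ in which*

$$\sup_\mu\frac{C_\infty(d^\circ)}{C^\star_\infty}\ge\gamma^{-D/\rho},\qquad\text{and, for }\rho\ge2,\qquad\sup_\mu\frac{C_\rho(d^\circ)}{C^\star_\rho}\ge\frac14\gamma^{-D/\rho}.$$

*Proof.* The states are $0,\dots,D$. The actions move left or right, and a move off either end is a self-loop. Fix $\zeta,\eta\in(0,1)$ and put $V(i)=\gamma^{-\zeta i}$. For a pair $e$ leading to $s'$, let $r_e=V(s_e)-\gamma V(s')>0$.

Let $d\in\mathcal D$ give mass $\epsilon$ to each of the $2D$ non-loops. It divides the remaining mass between the left and right loops in the ratio $(1-\eta):\eta$. Choose $\mu_e\propto d_er_e^{1/\rho}$. A multiple of $V$ then solves (3) with all gaps zero, so $d=d^\circ$.

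Let $\epsilon\to0$. The limit of $\mu$ is supported on the loops, so it lies in $\mathcal D$. Mixing it with a small amount of a positive occupancy shows that $\limsup C_\infty^\star\le1$, and the same follows for $C_\rho^\star$.

Put $k=\gamma^{-\zeta D/\rho}$. On the right loop, $\mu_e/d_e$ tends to $k/(1-\eta+\eta k)$. Taking $\eta\to0$ and $\zeta\to1$ proves the first claim. For the second, take $\eta=1/(k+1)$. The right loop then has limiting weight $1/2$ and ratio $(k+1)/2$, so $\liminf C_\rho(d)\ge(k+1)/4$ when $\rho\ge2$. Let $\zeta\to1$. ∎

## V. Exploration Algorithm

### A. Occupancy Estimate

Let $e_t$ be the pair played at time $t\ge0$, and let $T_e(t)$ count the plays of $e$ before time $t$. Put $\widehat d(t)=T(t)/t$ and $N_e(t)=1+T_e(t)$. Under any policy,

$$L^\top T(t)=\mathbf 1_{s_t}-\mathbf 1_{s_0}-\sum_{u<t}\big(\mathbf 1_{s_{u+1}}-P(\cdot\mid e_u)\big).\tag{9}$$

The sum is a martingale with bounded increments. The maximal Azuma inequality on dyadic intervals and the Borel–Cantelli lemma give $\|L^\top N(t)\|=O(\sqrt{t\log\log t})$ almost surely. In a deterministic MDP the sum vanishes, and $\|L^\top N(t)\|=O(1)$.

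### B. Algorithm Design

We use the episodic scheme of [1] with a discounted planner in place of its Frank–Wolfe oracle. Episode $k$ starts at a fixed time $t_k$ and has length $\tau_k$. Let $[t]$ be the start of the episode containing $t$. Put $\tau(t)=\max\{\tau_k:t_k\le t\}$, and assume $\tau(t)=o(t)$.

> **Algorithm 1: Discounted $\rho$-weighted coverage**
>
> **Input:** $\rho,\gamma,\alpha,\mu,P$ and the episode lengths.
>
> For $k=1,2,\dots$:
> 1. Set $r_e=(\mu_e/N_e(t_k))^\rho$ and solve (3).
> 2. For $\tau_k$ steps, play a greedy pair at the current state. Ties may be broken by any rule based on the past.
> 3. Update the counts.

**Theorem 1.** *Suppose that the MDP is deterministic or that $\alpha=0$. For all $\gamma\in(0,1)$ and $\rho>0$, there is exactly one balanced occupancy $d^\circ$. From any initial state, Algorithm 1 satisfies, almost surely,*

$$\|\widehat d(t)-d^\circ\|=O\left(\frac{\tau(t)}t+\sqrt{\frac{\log\log t}{t}}\right).\tag{10}$$

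*In a deterministic MDP the second term is absent. For $\rho\ge1$, almost surely,*

$$\lim_{t\to\infty}\frac{C_\rho(\widehat d(t))}{C^\star_\rho}\le\gamma^{-(D+1)/\rho},\qquad\lim_{t\to\infty}\frac{C_\infty(\widehat d(t))}{C^\star_\infty}\le\big((D+1)\gamma^{-(D+1)}\big)^{1/\rho}.$$

The constant in (10) may depend on the instance, the parameters and the sample path. Our proof does not make it explicit.

The schedule $\tau_k=\tau_1k^2$ of [1] gives the rate $t^{-1/3}$. Replanning at every step gives $1/t$ in deterministic MDPs, so every count stays within a constant of $td^\circ_e$ for all time.

*Proof Outline:* Along a scaling limit $x(u)$ of the counts, consider the total gap $G=\sum_ex_e\sigma_e(x)$. Put $\psi=\dot x$, $v=-\dot h\ge0$ and $\theta_e=1-r_e/Q_e\in(0,1)$. Differentiating (4) gives

$$\dot\sigma_e=(1-\theta_e)\rho\,\frac{\psi_e}{x_e}+\theta_eP_ev-v(s_e).\tag{11}$$

Only greedy pairs are played, so $\dot G=\langle x,\dot\sigma\rangle$. Both $\psi$ and $x$ conserve flow. Testing the first against $\log v$ and the second against $v$ shows that $\dot G\le0$. Since $G$ starts at zero, it stays there, and the limit is balanced.

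For the rate, we rescale around a time at which the error is large. In that limit $G$ is bounded over an infinite past, and it falls at a fixed speed whenever it is positive. It must therefore vanish. Appendix A gives the full proof.

### C. Other Backups

We next show that the hypothesis of Theorem 1 is needed for its loss bounds. For an integer $D\ge2$ and $\alpha\ne0$, put

$$H_\alpha=\sum_{j=0}^{D-1}\gamma^{-j\alpha},\qquad\Lambda_\alpha=\max\left\{\frac{1+H_\alpha}{1+D},\ \frac{1+D}{1+H_\alpha}\right\}>1.$$

As $D\to\infty$, $\Lambda_\alpha$ grows exponentially if $\alpha>0$ and linearly if $\alpha<0$. In particular, $\Lambda_1>\gamma^{-(D-1)}/(D+1)$.

**Theorem 2.** *Fix $\gamma\in(0,1)$.*

*(a) For $\alpha=1$ and $\rho\ge1$, in every communicating MDP, Algorithm 1 satisfies*

$$\limsup_{t\to\infty}C_\rho(\widehat d(t))\le\gamma^{-D}C^\star_\rho\quad\text{almost surely.}$$

*(b) Let $\alpha\ne0$, let $D\ge2$ be an integer, and let $\Lambda<\Lambda_\alpha$. There are weights $\mu$ and an MDP of diameter $D$, with $D+1$ states and one stochastic pair, such that for every $\rho\ge1$,*

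$$\liminf_{t\to\infty}C_1(\widehat d(t))\ge\Lambda\,C^\star_\infty\quad\text{almost surely.}$$

Since $C_1\le C_{\rho'}\le C_\infty$, the loss in (b) holds for every criterion $\rho'\in[1,\infty]$, whichever exponent the agent uses.

*Proof Outline:* For (a), values at different states differ by a factor of at most $\gamma^{-D}$. Greedy play therefore increases $1/C_\rho$ at no less than $\gamma^D$ times the optimal speed.

For (b), one important pair can be reached by a path of length $D$, or by repeating a jump that succeeds with probability $p$. The jump is faster when $1/p<D$, but the planner prefers it when $1/p<H_\alpha$. Appendix B gives the full proof.

### D. Core Design Insight

Two effects of discounting must be distinguished. First, distant rewards shrink by as much as $\gamma^D$. Counts respond to the $\rho$-th root of the reward, so this distorts them by only $\gamma^{-D/\rho}$. Second, the standard planner ranks routes by $\mathbb E\gamma^{\Theta}$, where $\Theta$ is the travel time, whereas coverage depends on $\mathbb E\Theta$. Amplifying the reward at the destination does not change that ranking. The geometric backup ranks routes by $\gamma^{\mathbb E\Theta}$, which leaves only the first effect.

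Suppose we want minimax coverage within a factor $1+\varepsilon$ on all instances of integer diameter $D$, using the geometric backup. By Lemmas 4 and 5,

$$\rho\ge\frac{(D+1)\beta+\log(D+1)}{\log(1+\varepsilon)}\ \text{ is sufficient,}\qquad\rho\ge\frac{D\beta}{\log(1+\varepsilon)}\ \text{ is necessary.}$$

For example, take $\gamma=0.99$ and $D=1000$. The geometric backup with $\rho=100$ always has limiting minimax loss below $1.19$. The standard backup can lose a factor above $2000$ for every $\rho\ge1$.

## VI. Conclusions

The exponent of a count-based reward can replace planning horizon. In deterministic MDPs, ordinary discounted exploration has a unique limit, and its worst-case loss is governed by $D\log(1/\gamma)/\rho$. In stochastic MDPs the same law holds for the geometric backup. Every other power mean, including the expectation, can suffer a loss that no exponent removes. Our results assume a known kernel and are asymptotic in time. Explicit constants in (10), and agents that learn the kernel, remain open.

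## Appendix

### A. Proof of Theorem 1

#### 1) Prerequisites

**Lemma 6 (Linear growth).** *For $\alpha\in\{0,1\}$, there is $c_0>0$ such that $\liminf_n\min_eN_e(n)/n\ge c_0$ almost surely.*

*Proof.* Let $r^t$ and $V_t$ be the reward and value computed from $N([t])$. Put

$$W_t=\frac{V_t}{\max V_t}\in[\gamma^D,1]^{\mathcal S},\qquad\xi_t=\frac{r^t_{e_t}}{\max V_t}\in(0,1],\qquad a=(1-\gamma)\gamma^D.$$

Since $e_t$ is greedy and $M_eV\le P_eV$,

$$\xi_t\ge W_t(s_t)-\gamma P_{e_t}W_t\ge a-\gamma(LW_t)_{e_t}.$$

We decompose

$$\sum_{t<n}(LW_t)_{e_t}=\sum_{t<n}\big(P_{e_t}W_t-W_t(s_{t+1})\big)+\sum_{t<n}(W_t-W_{t+1})(s_{t+1})+W_n(s_n)-W_0(s_0).$$

The first sum on the right is a martingale with bounded increments, so it is $o(n)$ almost surely. By Lemma 1, each coordinate of $\log V_t$ is nonincreasing and falls by at most $\rho\log(n+1)$ up to time $n$. Also $\|W_t-W_{t+1}\|_\infty\le2\|\log V_t-\log V_{t+1}\|_\infty$. The second sum is therefore $O(\log n)$.

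It follows that $\sum_{t<n}\xi_t\ge an-o(n)$. Hence $\xi_t\ge a/2$ for at least $an/2-o(n)$ times $t<n$. At each such time, $r^t_{e_t}\ge(a/2)\max_er^t_e$, because $\max V_t\ge\max_e r^t_e$. With $m_n=\min_eN_e(n)/\mu_e$, this gives

$$N_{e_t}(t)\le\mu_{e_t}(2/a)^{1/\rho}m_n+\tau(n).$$

Each play raises the count of the played pair. There are thus at most $(2/a)^{1/\rho}m_n+|\mathcal E|\tau(n)$ such times. Since $\tau(n)=o(n)$, we obtain $\liminf m_n/n\ge(a/2)^{1+1/\rho}$. ∎

From now on, fix a sample path on which Lemma 6 and the estimate following (9) hold.

**Lemma 7 (Scaling limits).** *Let $\alpha\in\{0,1\}$. Every sequence $n\to\infty$ has a subsequence along which $N(\lfloor nu\rfloor)/n$ converges uniformly on $[0,1]$ to a Lipschitz path $x$. For $u>0$, we have $x(u)/u\in\mathcal D$ and $x(u)\ge c_0u$. For almost every $u$, the derivative $\psi=\dot x(u)$ lies in $\mathcal D$, and the gaps $\sigma(x(u))$ satisfy*

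$$\psi_e>0\ \Longrightarrow\ \sigma_e=\dot\sigma_e=0.\tag{12}$$

*Proof.* Exactly one count increases by one at each step, so the Arzelà–Ascoli theorem gives the subsequence. All claims except (12) follow from (9) and Lemma 6.

By Lemma 1, $h(x(u))$ and $\sigma(x(u))$ are locally Lipschitz on $(0,1]$, and hence differentiable almost everywhere. Suppose $\sigma_e(x(u))>0$. Since $\sigma$ is continuous and scale invariant, and $t-[t]=o(n)$, we have $\sigma_e(N([t]))>0$ for all large $n$ and all $t/n$ in a fixed neighborhood of $u$. The pair $e$ is not played at these times, so $\psi_e=0$.

Thus $\psi_e>0$ implies $\sigma_e=0$. A nonnegative function has derivative zero at any interior zero where it is differentiable, which completes (12). ∎

**Lemma 8 (Entropy inequality).** *Let $x>0$ satisfy $L^\top x=0$. Let $\psi\in\mathcal D$, $\theta\in(0,1)^{\mathcal E}$ and $v\in[0,\infty)^{\mathcal S}$, and define*

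$$g_e=(1-\theta_e)\rho\,\psi_e/x_e+\theta_eP_ev-v(s_e).$$

*If $g_e=0$ whenever $\psi_e>0$, then $\langle x,g\rangle\le0$. If in addition some $\psi_e$ is zero, then $\langle x,g\rangle\le-c_1$, where $c_1>0$ depends only on $P,\rho,x,\theta$.*

*Proof.* Let $B=\{e:\psi_e>0\}$, and write $v_e=v(s_e)$ and $w_e=P_ev$. For $e\in B$, the equation $g_e=0$ gives $v_e>0$ and

$$\rho\psi_e=x_e\Big(v_e+\frac{\theta_e}{1-\theta_e}(v_e-w_e)\Big).\tag{13}$$

Since $\psi$ conserves flow, every possible successor of a pair in $B$ is itself the state of a pair in $B$. So $v$ is positive at all these states, and

$$\begin{aligned}
0&=\rho\sum_{e\in B}\psi_e\big(P_e\log v-\log v_e\big)\\
&\le\rho\sum_{e\in B}\psi_e\log\frac{w_e}{v_e}\\
&\le\sum_{e\in B}x_ev_e\log\frac{w_e}{v_e}\\
&\le\sum_{e\in B}x_e\Big(w_e-v_e-(\sqrt{w_e}-\sqrt{v_e})^2\Big).
\end{aligned}$$

The first line is $L^\top\psi=0$, and the second is Jensen's inequality. The third uses (13) and $(v_e-w_e)\log(w_e/v_e)\le0$. The fourth uses $\log y\le2(\sqrt y-1)$.

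On the other hand,

$$\langle x,g\rangle=\sum_{e\notin B}x_e\big(w_e-v_e-(1-\theta_e)w_e\big).$$

Add the two displays and use $\sum_ex_e(w_e-v_e)=\langle x,Lv\rangle=0$. This gives $\langle x,g\rangle\le-\Xi\le0$, where

$$\Xi=\sum_{e\in B}x_e(\sqrt{w_e}-\sqrt{v_e})^2+\sum_{e\notin B}x_e(1-\theta_e)w_e.$$

Now suppose $B\ne\mathcal E$, and put $\omega=\big(\Xi/\min_ex_e(1-\theta_e)\big)^{1/2}$. Then $\sqrt{w_e}\le\omega$ for $e\notin B$, and $\sqrt{w_e}\le\sqrt{v_e}+\omega$ for every $e$. Let $p_{\min}$ be the least positive transition probability. Each possible successor $s'$ of $e$ satisfies $v(s')\le w_e/p_{\min}$.

Start from a successor of a pair outside $B$. Every state can be reached from it in at most $S-1$ possible transitions, so

$$\sqrt{\max v}\le S\,p_{\min}^{-S/2}\,\omega.$$

Finally, $\rho\psi_e\le x_ev_e/(1-\theta_e)$ on $B$. Summing gives $\rho\le(\max v)\sum_ex_e/(1-\theta_e)$. These two bounds give a positive lower bound on $\Xi$ that depends only on $P,\rho,x,\theta$. ∎

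#### 2) Core of Proof

We may take $\alpha=0$.

*Existence and convergence.* Let $x$ be a limit from Lemma 7, and put $G(u)=\langle x(u),\sigma(x(u))\rangle\ge0$. This function is locally Lipschitz on $(0,1]$. Since $x$ is nondecreasing, Lemma 1 gives $v=-\dot h\ge0$. By (11), (12) and Lemma 8,

$$\dot G=\langle\psi,\sigma\rangle+\langle x,\dot\sigma\rangle=\langle x,\dot\sigma\rangle\le0\quad\text{almost everywhere.}$$

The points $x(u)/u$ lie in a compact set of positive vectors. Hence $\sigma(x(u))$ is bounded, and $G(u)\to0$ as $u\to0$. It follows that $G\equiv0$, so $x(1)$ is balanced. By Lemma 2, all subsequential limits have the same endpoint $d^\circ$. Thus $N(t)/t\to d^\circ$.

*Rate.* Put $\delta(t)=N(t)-td^\circ$ and

$$b(t)=\tau(t)+\max_{t'\le t}\|L^\top N(t')\|.$$

By (9), it suffices to prove $\|\delta(t)\|=O(b(t))$. Suppose this fails. Since $b\ge1$ is nondecreasing, there is a sequence of times $n\to\infty$ with

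$$R_n:=\|\delta(n)\|=\max_{t\le n}\|\delta(t)\|,\qquad R_n/b(n)\to\infty.$$

The convergence just proved gives $\epsilon_n:=R_n/n\to0$. For $-n/R_n\le u\le0$, define

$$X^n(u)=\frac{N(n+\lfloor uR_n\rfloor)-nd^\circ}{R_n},\qquad z^n(u)=\frac{h(d^\circ+\epsilon_nX^n(u))-h(d^\circ)}{\epsilon_n}.$$

By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$ to Lipschitz paths $X,z$. Here $X$ is nondecreasing, $z$ is nonincreasing, and

$$\|X(0)\|=1,\qquad\sum_eX_e(u)=u,\qquad L^\top X(u)=0.$$

In particular, $\psi=\dot X\in\mathcal D$ almost everywhere.

Evaluate $\theta$ at $d^\circ$. Formula (4) is a smooth function of the pair $(x,h)$, and $\sigma(d^\circ)=0$. So $\sigma(d^\circ+\epsilon_nX^n)/\epsilon_n$ converges locally uniformly to

$$\bar\sigma_e=z(s_e)-\theta_eP_ez+(1-\theta_e)\rho X_e/d^\circ_e\ \ge0.\tag{14}$$

Let $c_2$ be a Lipschitz constant for $\sigma$ near $d^\circ$. For fixed $u$, large $n$ and $t=n+\lfloor uR_n\rfloor$, scale invariance gives

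$$\|\sigma(N(t))\|=\|\sigma(d^\circ+\delta(t)/t)\|\le c_2R_n/t.$$

Since $t/n\to1$, we have $\|\bar\sigma\|\le c_2$ on all of $(-\infty,0]$.

Because $\tau(n)=o(R_n)$, the argument of Lemma 7 gives (12) with $\bar\sigma$ in place of $\sigma$. Differentiate (14) and apply Lemma 8 with $x=d^\circ$ and $v=-\dot z$. The function $\bar G=\langle d^\circ,\bar\sigma\rangle$ is nonincreasing. At almost every point where it is positive, some $\psi_e$ vanishes, so its derivative is at most $-c_1$. If $\bar G(0)>0$, then $\bar G(u)\ge c_1|u|$ for all $u\le0$, contradicting boundedness. Hence $\bar\sigma(0)=0$.

At $u=0$, equation (14) now reads

$$\rho X_e=d^\circ_e\Big(-z(s_e)+\frac{\theta_e}{1-\theta_e}(Lz)_e\Big).$$

We use the identity $-2z(s_e)(Lz)_e=P_e[(z-z(s_e))^2]-(L(z^2))_e$, together with $\langle d^\circ,L(z^2)\rangle=0$, to obtain

$$0=\rho\langle X,Lz\rangle=\sum_ed^\circ_e\Big(\tfrac12P_e\big[(z-z(s_e))^2\big]+\frac{\theta_e}{1-\theta_e}(Lz)_e^2\Big).$$

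All terms are nonnegative, so $z$ is constant along possible transitions, and therefore on $\mathcal S$. Then $X(0)$ is a multiple of $d^\circ$. Its coordinates sum to zero, so $X(0)=0$. This contradicts $\|X(0)\|=1$ and proves (10).

The loss bounds follow from Lemmas 3 and 4 and the continuity of the costs at $d^\circ>0$. ∎

### B. Proof of Theorem 2

#### 1) Upper bound

Let $\alpha=1$, and let $x$ be a limit from Lemma 7. Put $\Phi=1/C_\rho$, and let $d^\star$ maximize $\Phi$ on $\mathcal D$. The gradient $w=\nabla\Phi(x(u))$ is a positive multiple of the reward at $x(u)$. Let $W$ be the same multiple of the value function. By (3),

$$w_e\le(1-\gamma)W(s_e)-\gamma(LW)_e.$$

By (12), equality holds on the support of $\psi=\dot x(u)$ for almost every $u$. Since $\psi,d^\star\in\mathcal D$,

$$\langle w,\psi\rangle\ge(1-\gamma)\min W,\qquad\langle w,d^\star\rangle\le(1-\gamma)\max W.$$

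Concavity and homogeneity give $\Phi(d^\star)\le\langle w,d^\star\rangle$, and Lemma 1 gives $\min W\ge\gamma^D\max W$. Therefore

$$\frac{d}{du}\Phi(x(u))=\langle w,\psi\rangle\ge\gamma^D\Phi(d^\star).$$

Integrating yields $\Phi(x(1))\ge\gamma^D\Phi(d^\star)$. Every limit point of $\widehat d(t)$ is such an endpoint $x(1)$, which proves (a).

#### 2) Lower bound

The states are $0,\dots,D$. At state $i$, the pair $m_i$ moves to $i+1$ modulo $D+1$. State $0$ has a second pair $J$, which moves to $D$ with probability $p$ and otherwise stays at $0$. The diameter is $D$, attained from state $1$ to state $0$. Before normalization, $m_D$ has weight $1$ and every other pair has weight $\epsilon$.

Every $d\in\mathcal D$ satisfies

$$d(m_D)=d(m_0)+p\,d(J),\qquad D\,d(m_0)+d(J)+d(m_D)=1.\tag{15}$$

Mixing the occupancy of the faster route with a small amount of a positive occupancy gives

$$\limsup_{\epsilon\to0}C^\star_\infty\le1+\min\{D,1/p\}.\tag{16}$$

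Put $y=V(D)/V(0)$ and $F(y)=\gamma(py^\alpha+1-p)^{1/\alpha}$, so that $Q_J=r_J+V(0)F(y)$. The function $F$ is continuous and increasing. The number $F(\gamma^{-D})$ is strictly increasing in $p$ and equals $1$ at $p=1/H_\alpha$.

*Case $\alpha>0$.* Here $H_\alpha>D$. Take $p$ slightly above $1/H_\alpha$, and choose $\eta\in(0,1)$ with $F\big(1/(D\eta+\gamma^D)\big)>1$. Suppose that $m_0$ is greedy and that $r_{m_i}\le\eta r_{m_D}$ for all $i<D$. Since $r_{m_D}\le V(D)$,

$$V(0)=\sum_{i<D}\gamma^ir_{m_i}+\gamma^DV(D)\le(D\eta+\gamma^D)V(D).$$

This gives $Q_J>V(0)$, a contradiction. So whenever $m_0$ is played at time $t$, some $i<D$ satisfies

$$N_{m_i}([t])\le\epsilon\eta^{-1/\rho}N_{m_D}([t])\le(\epsilon/\eta)(t+1).$$

The counts of $m_0,\dots,m_{D-1}$ differ by at most one, and $\tau(t)=o(t)$. Thus every limit point $d$ of $\widehat d(t)$ has $d(m_0)\le\epsilon/\eta$. Almost surely these limit points lie in $\mathcal D$, by (9). Then (15) gives

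$$d(m_D)\le\frac1{1+1/p}+\frac\epsilon\eta.$$

*Case $\alpha<0$.* Here $H_\alpha<D$. Take $p$ slightly below $1/H_\alpha$, and choose $\eta\in(0,1)$ with $\eta\gamma^{-D}+F(\gamma^{-D})<1$. We always have $V(0)\ge\gamma^DV(D)\ge\gamma^Dr_{m_D}$. If $r_J\le\eta r_{m_D}$, then

$$Q_J\le\big(\eta\gamma^{-D}+F(\gamma^{-D})\big)V(0)<V(0),$$

so $J$ is not greedy. As in the first case, every limit point has $d(J)\le\epsilon/\eta$, and (15) gives

$$d(m_D)\le\frac1{1+D}+\frac\epsilon\eta.$$

*Conclusion.* In both cases $\eta$ is independent of $\epsilon$ and $\rho$. Since every $d_e\le1$,

$$C_1(d)\ge\Big(\prod_e\mu_e^{\mu_e}\Big)\,d(m_D)^{-\mu(m_D)}.$$

As $\epsilon\to0$, both the product and $\mu(m_D)$ tend to $1$. Combine this with (16) and the bounds on $d(m_D)$. Uniformly in $\rho\ge1$, the ratio $\liminf_tC_1(\widehat d(t))/C^\star_\infty$ is at least

$$\frac{1+\max\{D,1/p\}}{1+\min\{D,1/p\}}-o(1)\qquad(\epsilon\to0).$$

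The fraction tends to $\Lambda_\alpha$ as $p\to1/H_\alpha$. Choosing first $p$ and then $\epsilon$ proves (b). ∎
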